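\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bC{\mathbf C}\def\bD{\mathbf D}
\def\bE{\mathbf E}\def\bF{\mathbf F}\def\bI{\mathbf I}\def\bJ{\mathbf J}
\def\bK{\mathbf K}\def\bL{\mathbf L}\def\bM{\mathbf M}\def\bQ{\mathbf Q}
\def\bR{\mathbf R}\def\bT{\mathbf T}\def\bV{\mathbf V}\def\bW{\mathbf W}
\def\bX{\mathbf X}\def\bY{\mathbf Y}\def\bZ{\mathbf Z}
\def\bw{\mathbf w}\def\bx{\mathbf x}\def\by{\mathbf y}\def\bz{\mathbf z}
\def\mU{\mathcal U}\def\An{\mathit{An}}\def\De{\mathit{De}}\def\Do{\mathit{do}}
\def\indep{\mathrel{\perp\!\!\!\perp}}
\def\near{\mathrm{near}}\def\trim{\mathrm{trim}}

\title{Finding Mediators and Covariates for\\ Front-Door Adjustment in Linear Time}
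\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Front-door adjustment uses mediators to identify a causal effect despite
unobserved confounding. Often it succeeds only if one also adjusts for
covariates. Wien\"obst, van der Zander, and Li\'skiewicz showed how to find
mediators satisfying Pearl's criterion in linear time and left the setting
with covariates open. The recent complete front-door criterion and the
algorithms based on it do not admit covariates either. We give an $O(n+m)$
algorithm that, in a causal graph with $n$ vertices and $m$ edges, finds
mediators \emph{and} covariates for which the front-door formula equals the
causal effect. It is complete for the formula itself: if it fails, no
permitted choice of the two sets is correct. Within the same time bound, we
test a given pair of sets and compute a minimal one. We also show where
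tractability ends. Finding a pair of minimum size is NP-hard, even
approximately, and so is finding covariates for an arbitrary prescribed
front-door set.
\end{abstract}

\section{Introduction}
When an experiment is not possible, the effect $P(\by\mid\Do(\bx))$ of
treatments $\bX$ on outcomes $\bY$ has to be derived from observational data
and from assumptions, commonly given as a directed acyclic graph (DAG). Two
simple formulas serve this purpose in most applications (Pearl 1995).
Back-door (BD) adjustment averages over covariates that remove the
confounding between $\bX$ and $\bY$. Front-door (FD) adjustment follows the
effect through mediators $\bZ$ and tolerates hidden common causes of $\bX$
and $\bY$.

Jeong, Tian, and Bareinboim (2022) showed that a set satisfying Pearl's FD
criterion can be found in time $O(n^3(n+m))$. Wien\"obst, van der Zander, and
Li\'skiewicz (2024) reduced this to $O(n+m)$, also for minimal sets. As this
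run time is optimal, later work has aimed at identifying more effects. Wu and
Robeva (2026) weakened Pearl's criterion. Freni, Henckel, and Weichwald
(2026) characterized all sets for which the FD formula is correct and found
one in linear time. Van der Zander, Mohammadi, and Li\'skiewicz (2026)
computed minimal such sets in linear time and minimum ones in time
$O(n(n+m))$, and extended these results to equivalence classes of graphs.

All of these algorithms choose mediators only. They therefore fail on the
standard graph $X\to Z\to Y$, $X\gets U\to Y$ once a single \emph{observed}
common cause of $X$ and $Z$ is added. The known remedy (H\"unermund and
Bareinboim 2019; Fulcher et al.\ 2020) is to adjust for covariates $\bW$ as
well:
\begin{equation}\label{eq:fd}
 P(\by\mid\Do(\bx))=\sum_{\bw}P(\bw)\sum_{\bz}P(\bz\mid\bx,\bw)
 \sum_{\bx'}P(\by\mid\bx',\bz,\bw)\,P(\bx'\mid\bw).
\end{equation}
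For $\bW=\emptyset$ this is the usual FD formula. The conditional FD
criterion that accompanies \eqref{eq:fd} asks that $\bZ$ intercept the causal
paths, that $\bW$ block the BD paths from $\bX$ to $\bZ$, and that
$\bX\cup\bW$ block the BD paths from $\bZ$ to $\bY$. Wien\"obst et al.\
(2024) name this setting as an open direction.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,semithick]
\node (x) at (0,0) {$X$}; \node (z1) at (1.5,0) {$Z_1$};
\node (z2) at (3,0) {$Z_2$}; \node (z3) at (4.5,0) {$Z_3$};
\node (y) at (6,0) {$Y$}; \node (w1) at (2.25,1.3) {$W_1$};
\node (u1) at (3,2.1) {$U_1$}; \node (u2) at (1.5,-1.6) {$U_2$};
\node (u3) at (3,-1) {$U_3$}; \node (w2) at (4.5,-1.6) {$W_2$};
\foreach \a/\b in {x/z1,z1/z2,z2/z3,z3/y,w1/x,w1/z3,u2/x,u2/w2,u3/w2,u3/z2,w2/y}
  \draw[->] (\a) -- (\b);
\draw[->] (x) to[bend left=20] (z3);
\draw[->] (u1) to[bend right=30] (x);
\draw[->] (u1) to[bend left=30] (y);
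\end{tikzpicture}
\caption{Running example, with $U_1,U_2,U_3$ unobserved. There is no BD set.
Formula~\eqref{eq:fd} holds for $\bZ=\{Z_1,Z_2,Z_3\}$, $\bW=\{W_1\}$ and for
no other pair of observed sets.}\label{fig:ex}
\end{figure}

Figure~\ref{fig:ex} shows two difficulties. First, the usual default of
adjusting for all observed pre-treatment ancestors of $\bX\cup\bY$ fails, and
so does adjusting for none. The two sets have to be chosen together. Second,
the conditional FD criterion rejects the only correct pair, because of the
open path $Z_2\gets U_3\to W_2\to Y$. An algorithm for that criterion would
thus miss effects that \eqref{eq:fd} identifies.

We call $(\bZ,\bW)$ \emph{valid} if \eqref{eq:fd} holds in every model of
the graph, and we work with this notion directly. The sets $\bX$ and $\bY$
may have any size, and $\bW$ may contain descendants of $\bX$. Our results
are the following.
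\begin{itemize}
\item Our main result is an $O(n+m)$ algorithm that finds a valid pair or
decides that none exists (Theorem~\ref{thm:find}). One may specify which
variables are allowed in each role, and may require any covariates and any
mediators lying on causal paths. The algorithm rests on a characterization of
the valid pairs (Theorem~\ref{thm:char}).
\item A \emph{minimal} valid pair can be found in time $O(n+m)$ as well
(Theorem~\ref{thm:minimal}).
\item Finding a valid pair of \emph{minimum size} is NP-hard, even within a
logarithmic factor (Theorem~\ref{thm:minimum}), although the problem is
polynomial for BD adjustment and for FD adjustment separately. If arbitrary
vertices may be forced into $\bZ$, then existence is already NP-complete
(Theorem~\ref{thm:fixedZ}).
\end{itemize}
For a prescribed $\bW$, we handle arbitrary forced vertices in linear time
(Proposition~\ref{prop:fixedW}). Hence, on every DAG instance where one of
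the algorithms above finds an FD set, we find a valid pair under the same
constraints, and we solve strictly more instances in the same optimal time.

\section{Preliminaries}
Let $G=(\bV,\bE)$ be a DAG with $n$ vertices and $m$ edges, and let
$\bX,\bY\subseteq\bV$ be disjoint and nonempty. The sets $\An(\bT)$ and
$\De(\bT)$ of ancestors and descendants include $\bT$. They refer to $G$
unless a subscript names another graph.

A \emph{model} of $G$ gives each vertex a finite range, of any size, and a
strictly positive conditional distribution given its parents. The product of
these is $P$. The distribution under $\Do(\bx)$ arises by dropping the
factors of $\bX$ and setting $\bX=\bx$. A \emph{pair} $(\bZ,\bW)$ consists of
disjoint subsets of $\bV\setminus(\bX\cup\bY)$. It is \emph{valid} if
\eqref{eq:fd} holds for all $\bx,\by$ in all models. Given sets
$\bI\subseteq\bR$ and $\bJ\subseteq\bQ$ disjoint from $\bX\cup\bY$, a pair is
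\emph{feasible} if
\[ \bI\subseteq\bZ\subseteq\bR\qquad\text{and}\qquad\bJ\subseteq\bW\subseteq\bQ. \]
Typically $\bI=\bJ=\emptyset$, and $\bR=\bQ$ consists of the observed
variables. The setting of Wien\"obst et al.\ (2024) is $\bQ=\emptyset$.

A \emph{walk} may repeat vertices and edges. An inner occurrence of a vertex
is a \emph{collider} if both neighboring edges point to it, and a
\emph{non-collider} otherwise. A walk is \emph{open given} $\bT$ if all its
colliders and none of its non-colliders lie in $\bT$. Every vertex of a walk
is an ancestor of a collider or of an endpoint. A walk is \emph{causal} if
all its edges point forward. A \emph{proper causal path} is a causal path
from $\bX$ to $\bY$ with only its first vertex in $\bX$. Let $\bM$ be the set
of vertices outside $\bX$ that lie on proper causal paths, and let
$\bD=\De(\bM)$. Directed graph searches yield both sets in linear time.

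The \emph{moral graph} of a DAG is the undirected graph in which each vertex
forms a clique with its parents. For pairwise disjoint $\bA,\bB,\bT$, the
d-separation $(\bA\indep\bB\mid\bT)_G$ is equivalent to each of the following
statements (Lauritzen et al.\ 1990; Shachter 1998):
\begin{itemize}
\item no walk from $\bA$ to $\bB$ is open given $\bT$;
\item $\bT$ separates $\bA$ from $\bB$ in the moral graph of the subgraph
induced by $\An(\bA\cup\bB\cup\bT)$.
\end{itemize}
It implies the corresponding conditional independence in every model. A moral
graph can be searched in time $O(n+m)$, by replacing each of the cliques with
a star around an auxiliary vertex (cf.\ van der Zander et al.\ 2026,
Lemma~11).

For an undirected graph $\mU$, let $\near(\mU,\bA,\bL)$ be the set of
vertices of $\bL$ that are joined to $\bA$ by a path with no other vertex in
$\bL$. One graph search computes it. If $\bL$ separates $\bA$ from $\bB$,
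then so does $\near(\mU,\bA,\bL)$.

\section{Characterizing Valid Pairs}\label{sec:char}
We describe validity in two ways. The first lists the walks that make the
formula fail.

\begin{definition}
A walk from $\bX$ to $\bY$ in $G$ is a \emph{witness} against $(\bZ,\bW)$ if
\begin{description}
\item[(A)] it is a proper causal path that meets $\bW$ or misses $\bZ$, or
\item[(B)] it meets $\bZ$ and is open given $\bX\cup\bW\cup\bZ$, or
\item[(C)] it meets $\bZ$, is open given $\bX\cup\bW$, and is not causal.
\end{description}
\end{definition}

The second is a normal form suited to searching. The \emph{split graph} $H$
has a new root $S$ and arises from $G$ by replacing every edge $X\to V$ with
$X\in\bX$, $V\in\bM$ by $S\to V$. Thus $S$ carries the assigned treatment and
$\bX$ the naturally occurring one. This is the proper back-door graph of van
der Zander, Li\'skiewicz, and Textor (2019) with a source added, in the
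spirit of the node splitting of Richardson and Robins (2013).

\begin{definition}
A pair $(\bZ,\bW)$ is \emph{separating} if
\begin{description}
\item[S(1).] $(\bX\cup\bW)\cap\bD=\emptyset$,
\item[S(2).] $(\bX\indep\bZ\cup\{S\}\mid\bW)_H$, and
\item[S(3).] $(S\indep\bX\cup\bY\mid\bZ\cup\bW)_H$.
\end{description}
\end{definition}
Conditions S(2) and S(3) are the counterparts, with covariates, of the two
conditions of Wu and Robeva (2026).

\begin{lemma}\label{lem:sound}
Every separating pair is valid.
\end{lemma}
\begin{proof}
Given a model $P$ of $G$, define a model $P'$ of $H$. Let $S$ be uniform on
the range of $\bX$, and keep all conditional distributions, except that the
vertices of $\bM$ read the values of their parents in $\bX$ from $S$. Write
$P_{\bx}=P'(\,\cdot\mid S=\bx)$. Then $P_{\bx}$ and $P$ agree on all
configurations with $\bX=\bx$.

Consider the vertices that have a directed path to $\bY$ avoiding $\bX$. Any
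of them with a parent in $\bX$ lies in $\bM$. So they have the same joint
distribution under $P_{\bx}$ as under $\Do(\bx)$, and
\[ P(\by\mid\Do(\bx))=\sum_{\bx',\bw,\bz}P_{\bx}(\bx',\bw)\,
   P_{\bx}(\bz\mid\bx',\bw)\,P_{\bx}(\by\mid\bx',\bz,\bw). \]
By S(1), no ancestor of $\bX\cup\bW$ lies in $\bM$, so the first factor is
$P(\bx',\bw)$. By S(2), the second equals
$P_{\bx}(\bz\mid\bx,\bw)=P(\bz\mid\bx,\bw)$. By S(3), the third equals
$P_{\bx'}(\by\mid\bx',\bz,\bw)=P(\by\mid\bx',\bz,\bw)$.
\end{proof}

A valid pair need not be separating, but it becomes separating once
superfluous vertices are dropped from $\bZ$. We prove this in
Appendix~\ref{app:char}.

\begin{theorem}\label{thm:char}
A pair $(\bZ,\bW)$ is valid if, and only if, there is no witness against it.
This can be tested in time $O(n+m)$. If $(\bZ,\bW)$ is valid, then
$(\bZ',\bW)$ is separating for some $\bZ'$ with
$\bZ\cap\bM\subseteq\bZ'\subseteq\bZ$.
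\end{theorem}

In Fig.~\ref{fig:ex}, type (A) forces $Z_3\in\bZ$ and keeps all $Z_i$ out of
$\bW$. The walk $X\gets W_1\to Z_3\to Y$ forces $W_1\in\bW$. The walk
$X\gets U_2\to W_2\to Y$ excludes $W_2$ from $\bZ$, and
$X\gets U_2\to W_2\gets U_3\to Z_2\to Z_3\to Y$ excludes it from $\bW$.
Finally, $X\to Z_3\gets Z_2\gets U_3\to W_2\to Y$ forces $Z_2\in\bZ$, and
then $X\to Z_1\to Z_2\gets U_3\to W_2\to Y$ forces $Z_1\in\bZ$. The one
remaining pair is separating.

\section{A Linear-Time Algorithm for Finding Valid Pairs}\label{sec:find}
Suppose that $\bI\subseteq\bM$, which includes the case $\bI=\emptyset$. By
Lemma~\ref{lem:sound} and Theorem~\ref{thm:char}, a feasible valid pair
exists exactly if a feasible separating pair does.

Let $\mU(\bT)$ be the moral graph of the subgraph of $H$ induced by
$\An_H(\bT\cup\bX\cup\{S\})$, and put $\mU_0=\mU(\bY\cup\bJ)$. If $\bT'$
consists of vertices of $\mU(\bT)$, then $\mU(\bT')$ is a subgraph of
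$\mU(\bT)$. The two d-separations now read:
\begin{description}
\item[S(2).] $\bW$ separates $\bX$ from $\bZ\cup\{S\}$ in $\mU(\bZ\cup\bW)$.
\item[S(3).] $\bZ\cup\bW$ separates $S$ from $\bX\cup\bY$ in
$\mU(\bY\cup\bZ\cup\bW)$.
\end{description}
These conditions compete, since a vertex chosen for S(3) may enlarge the
graph in which S(2) has to hold. We resolve the conflict by cutting as close
to $S$ as possible. Nearest separators were used in a related way by van der
Zander, Textor, and Li\'skiewicz (2015) to find conditional instruments. The
next lemma implies that our cut brings in only vertices and edges that every
solution has to deal with.

\begin{lemma}\label{lem:side}
Let $\bJ\subseteq\bL\subseteq\bV\setminus(\bX\cup\bY)$, and suppose that
$\bL$ separates $S$ from $\bX\cup\bY$ in $\mU_0$. Let $\bK$ be the component
of $S$ in $\mU_0-\bL$. Then every edge of $\mU_0$ with an endpoint in $\bK$
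belongs to $\mU(\bL)$.
\end{lemma}
\begin{proof}
A vertex of $\bK\setminus\{S\}$ has a directed path in $H$ to
$\bX\cup\bY\cup\bJ$, a set disjoint from $\bK$. The first vertex of this path
outside $\bK$ lies in $\bL$. Hence all vertices of $\bK\cup\bL$ belong to
$\mU(\bL)$. Now take an edge of $\mU_0$ at a vertex $V\in\bK$. Its other
endpoint is in $\bK\cup\bL$. If the edge stems from a common child, that
child is adjacent to $V$ and so is in $\bK\cup\bL$ too. In either case the
edge is present in $\mU(\bL)$.
\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{A DAG $G$ and sets $\bX$, $\bY$, $\bI\subseteq\bR$, $\bJ\subseteq\bQ$
with $\bI\subseteq\bM$.}
\Output{A feasible valid pair, or $\bot$.}
\lIf{$(\bX\cup\bJ)\cap\bD\neq\emptyset$}{\Return $\bot$}
$\bQ':=\bQ\setminus\bD$\;
$\bC:=\near(\mU_0,\{S\},\bR\cup\bQ')$\;
$\bZ:=\bI\cup(\bC\setminus\bQ')$\;
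$\bW:=\bQ'\cap\An_H(\bX\cup\bC\cup\bI\cup\bJ)$\;
\leIf{$(\bZ,\bW)$ is separating}{\Return $(\bZ,\bW)$}{\Return $\bot$}
\caption{Finding mediators and covariates in time $O(n+m)$.}\label{alg:find}
\end{algorithm}

\begin{theorem}\label{thm:find}
Given a DAG and sets $\bX,\bY$, $\bI\subseteq\bR$, $\bJ\subseteq\bQ$ with
$\bI\subseteq\bM$, Algorithm~\ref{alg:find} returns a feasible valid pair if
one exists, and $\bot$ otherwise. It runs in time $O(n+m)$.
\end{theorem}
\begin{proof}
The algorithm performs a constant number of graph searches. Once line~1 is
passed, $\bJ\subseteq\bW\subseteq\bQ'$. Since
$\bI\subseteq\bM\subseteq\bD$, we have $\bZ\cap\bQ'=\emptyset$, and clearly
$\bI\subseteq\bZ\subseteq\bR$. So $(\bZ,\bW)$ is a feasible pair satisfying
S(1). If it is returned, it is valid by Lemma~\ref{lem:sound}.

Conversely, suppose that a feasible valid pair exists. By
Theorem~\ref{thm:char}, there is a feasible separating pair $(\bZ^*,\bW^*)$.
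Then line~1 is passed and $\bW^*\subseteq\bQ'$. Put $\bL^*=\bZ^*\cup\bW^*$.
We verify S(3) and S(2) for $(\bZ,\bW)$.

As $\bJ\subseteq\bL^*$, the graph $\mU_0$ is a subgraph of
$\mU(\bY\cup\bL^*)$. So $\bL^*$ separates $S$ from $\bX\cup\bY$ in $\mU_0$.
The same follows in turn for its superset $\bR\cup\bQ'$, for $\bC$, and for
$\bZ\cup\bW\supseteq\bC$. Because $\bI\subseteq\bM\subseteq\An_H(\bY)$, all
of $\bZ\cup\bW$ lies in $\mU_0$. Thus $\mU(\bY\cup\bZ\cup\bW)=\mU_0$, and
S(3) holds.

Each $C\in\bC$ is joined to $S$ by a path $\pi_C$ in $\mU_0$ whose other
vertices avoid $\bR\cup\bQ'$, and hence $\bL^*$. By Lemma~\ref{lem:side},
$\pi_C$ is a path of $\mU(\bL^*)$. In particular, $\bC\cup\bI\cup\bJ$ lies in
$\mU(\bL^*)$, so
\[ \mU(\bZ\cup\bW)=\mU(\bC\cup\bI\cup\bJ)\subseteq\mU(\bL^*). \]
Suppose that a path in $\mU(\bZ\cup\bW)$ leads from $\bX$ to $\bZ\cup\{S\}$
and avoids $\bW$. By line~5, it avoids all of $\bQ'$. If it ends in a vertex
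$C\in\bC\setminus\bQ'$, extend it along $\pi_C$ to $S$. We obtain a walk in
$\mU(\bL^*)$ from $\bX$ to $\bI\cup\{S\}\subseteq\bZ^*\cup\{S\}$ that avoids
$\bQ'\supseteq\bW^*$. This contradicts S(2) for $(\bZ^*,\bW^*)$. So S(2)
holds for $(\bZ,\bW)$.
\end{proof}

In Fig.~\ref{fig:ex}, with all observed variables allowed in both roles, we
have $\bQ'=\{W_1,W_2\}$. The neighbors of $S$ in $\mU_0$ form
$\bC=\{Z_1,Z_2,Z_3,W_1\}$. The harmful covariate $W_2$ is not an ancestor of
$\bC\cup\{X\}$, so line~5 leaves it out.

When the covariates are prescribed, no assumption on $\bI$ is needed. For
$\bW=\bI=\emptyset$, a construction of this kind is Theorem~4.13 of Freni et
al.\ (2026). The proof is in Appendix~\ref{app:fixed}.

\begin{proposition}\label{prop:fixedW}
Let $\bJ=\bQ=\bW$, and let $\bI\subseteq\bR$ be arbitrary. Let $\bF$ be the
set of vertices on non-causal walks from $\bX$ to $\bY$ that are open given
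$\bX\cup\bW$, and put
\[ \bZ_0=\bigl(\bR\cap\An(\bX\cup\bY\cup\bW\cup\bI)\bigr)\setminus(\bW\cup\bF). \]
If a feasible valid pair exists, then $(\bZ_0,\bW)$ is one. It can be
computed and tested in time $O(n+m)$.
\end{proposition}

\section{Finding Minimal Valid Pairs}
Every variable in \eqref{eq:fd} has to be measured and summed over, so we
would like to use none that is dispensable. Our notion of minimality lets
competing pairs reassign the roles.

\begin{definition}
A feasible valid pair $(\bZ,\bW)$ is \emph{minimal} if no feasible valid pair
$(\bZ^*,\bW^*)$ satisfies $\bZ^*\cup\bW^*\subsetneq\bZ\cup\bW$.
\end{definition}

We use the two-pass pruning of Tian, Paz, and Pearl (1998). If $\bL$ is
disjoint from $\bA\cup\bB$ and separates $\bA$ from $\bB$ in $\mU$, put
\[ \trim(\mU,\bA,\bB,\bL)=\near\bigl(\mU,\bB,\near(\mU,\bA,\bL)\bigr). \]
This set is again a separator. Each of its vertices is joined to $\bA$ by a
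path with no other vertex in $\bL$, and to $\bB$ by a path with no other
vertex in the trimmed set.

Algorithm~\ref{alg:min} trims once for S(3) and once for S(2). A covariate
kept for S(2) could in principle make a vertex kept for S(3) redundant, which
would call for further rounds. We prevent this by starting the first trimming
at $\bX\cup\bY$, so that the cut now lies as far from $S$ as possible.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{As for Algorithm~\ref{alg:find}.}
\Output{A minimal feasible valid pair, or $\bot$.}
Compute $(\bZ,\bW)$ by Algorithm~\ref{alg:find}. If it fails, \Return $\bot$.\;
$\bC_1:=\trim\bigl(\mU_0-(\bI\cup\bJ),\ \bX\cup\bY,\ \{S\},\
   (\bZ\cup\bW)\setminus(\bI\cup\bJ)\bigr)$\;
$\bZ_1:=\bI\cup(\bC_1\cap\bZ)$ and $\bW_1:=\bJ\cup(\bC_1\cap\bW)$\;
$\mU_1:=\mU(\bZ_1\cup\bW_1)-\bW_1$, with vertex set $\bV_1$\;
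$\bW_2:=\trim(\mU_1,\ \bX,\ \bZ_1\cup\{S\},\ \bW\cap\bV_1)$\;
\Return $(\bZ_1,\bW_1\cup\bW_2)$\;
\caption{Finding a minimal pair in time $O(n+m)$.}\label{alg:min}
\end{algorithm}

\begin{theorem}\label{thm:minimal}
Under the assumptions of Theorem~\ref{thm:find}, Algorithm~\ref{alg:min}
returns a minimal feasible valid pair if a feasible valid pair exists, and
$\bot$ otherwise. It runs in time $O(n+m)$.
\end{theorem}
\begin{proof}
The run time and feasibility are clear. Recall that $(\bZ,\bW)$ is
separating, that $\bZ\cup\bW$ lies in $\mU_0$, and that
$\bZ\cap\bQ'=\emptyset$. Let $\bL=\bZ_1\cup\bW_1\cup\bW_2$.

The output inherits S(1). The set $\bZ_1\cup\bW_1=\bC_1\cup\bI\cup\bJ$
separates $S$ from $\bX\cup\bY$ in $\mU_0=\mU(\bY\cup\bL)$, which gives S(3).
The set $\bW$ separates $\bX$ from $\bZ_1\cup\{S\}$ in the subgraph
$\mU(\bZ_1\cup\bW_1)=\mU(\bL)$ of $\mU(\bZ\cup\bW)$. Hence so does
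$\bW_1\cup\bW_2$, which gives S(2). So the output is valid.

Let $\bK$ be the component of $S$ in $\mU_0-(\bZ_1\cup\bW_1)$. We claim that
$\bK\cap\bW_2=\emptyset$. A vertex $W\in\bK\cap\bW_2$ would be joined to
$\bX$ by a path in $\mU_1\subseteq\mU_0$ with no other vertex in $\bW$. As
$\bX\cap\bK=\emptyset$, this path meets $\bZ_1\cup\bW_1$ before it enters
$\bK$. It avoids $\bW_1$, so an initial segment joins $\bX$ to $\bZ_1$ and
avoids $\bW$. This contradicts S(2) for $(\bZ,\bW)$.

Now let $(\bZ^*,\bW^*)$ be feasible and valid with
$\bL^*=\bZ^*\cup\bW^*\subseteq\bL$. We show $\bL^*=\bL$. By
Theorem~\ref{thm:char}, we may shrink $\bZ^*$ and assume that the pair is
separating. Each $C\in\bC_1$ lies on a walk in $\mU_0$ from $S$ to
$\bX\cup\bY$ that stays in $\bK$ before $C$ and avoids $\bZ\cup\bW$ after
$C$. By the claim, $C$ is its only vertex in $\bL$, so S(3) forces
$C\in\bL^*$. Thus $\bZ_1\cup\bW_1\subseteq\bL^*$ and $\mU(\bL^*)=\mU(\bL)$.

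Since $\bW^*\subseteq\bQ'$ is disjoint from $\bZ_1$, we get
$\bZ_1\subseteq\bZ^*$ and $\bW^*\subseteq\bW_1\cup\bW_2$. Each $W\in\bW_2$ is
the only vertex of $\bW_1\cup\bW_2$ on some walk in $\mU_1$ from $\bX$ to
$\bZ_1\cup\{S\}$. So S(2) forces $W\in\bW^*$, and $\bL^*=\bL$.
\end{proof}

\section{Hardness Results}
It is natural to ask for minimum size in Theorem~\ref{thm:minimal} and for
arbitrary $\bI$ in Theorem~\ref{thm:find}. Unless $\mathrm P=\mathrm{NP}$,
neither is possible in polynomial time. The first result contrasts with the
polynomial algorithms for minimum BD sets (van der Zander et al.\ 2019) and
minimum FD sets (van der Zander et al.\ 2026).

\begin{theorem}\label{thm:minimum}
Minimizing $|\bZ|+|\bW|$ over the feasible valid pairs is NP-hard, even if
$|\bX|=|\bY|=1$, $\bI=\bJ=\emptyset$, and $\bR=\bQ$. For some $c>0$, it is
NP-hard to find a pair within a factor $c\log n$ of the minimum.
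\end{theorem}
\begin{proof}
We reduce from Hitting Set, which is NP-hard to approximate within some
constant times the logarithm of the instance size (Dinur and Steurer 2014).
Let $\mathcal E$ be a nonempty family of nonempty subsets of $\{1,\dots,u\}$,
and let $\tau$ be the least size of a set meeting all of them. Put
$N=4+u+\sum_{e\in\mathcal E}|e|$. The graph consists of
\begin{itemize}
\item the edges $X\to Z_1\to Z_2\to Z_3\to Y$, $X\to Z_3$, and $Z_2\to Y$;
\item for $i\le u$ and $t\le N$, the edges $Z_3\gets A_{i,t}\to B_i\to Y$;
\item for $e=\{i_1,\dots,i_k\}\in\mathcal E$, the path
\[ \pi_e:\quad X\gets U_{e,0}\to C_{e,i_1}\gets U_{e,1}\to\cdots
   \to C_{e,i_k}\gets U_{e,k}\to Z_2 \]
and, for $i\in e$, the edges $C_{e,i}\to D_{e,i}\to B_i$.
\end{itemize}
The set $\bR=\bQ$ consists of all $Z_j$, $A_{i,t}$, $B_i$, and $D_{e,i}$.
Here $\bM=\bD=\{Z_1,Z_2,Z_3,Y\}$, and the children of $S$ are $Z_1$ and
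$Z_3$.

Given a hitting set $T$, let $\bZ=\{Z_1,Z_2,Z_3\}$. Let $\bW$ consist of all
$A_{i,t}$ with $i\in T$ and all $B_i$ and $D_{e,i}$ with $i\notin T$. Then
S(1) holds. The component of $S$ in $\mU_0-(\bZ\cup\bW)$ consists of $S$ and
the $A_{i,t}$ with $i\notin T$, so S(3) holds. For $i\in T$, the vertices
$C_{e,i}$ are absent from $\mU(\bZ\cup\bW)$. The component of $X$ in
$\mU(\bZ\cup\bW)-\bW$ therefore contains only vertices that precede the first
such $C_{e,i}$ on some $\pi_e$, so S(2) holds. The pair is valid and has size
less than $N(|T|+1)$.

Conversely, take a feasible valid pair and shrink it to a separating pair
$(\bZ,\bW)$. The path $S-Z_2-Y$ in $\mU_0$ and S(1) force $Z_2\in\bZ$. Let
$T$ be the set of those $i$ for which the original pair contains all
$A_{i,t}$. For $i\notin T$, some path $S-A_{i,t}-B_i-Y$ forces
$B_i\in\bZ\cup\bW$. If $T$ missed a set $e$, all of $\pi_e$ would thus lie in
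$\mU(\bZ\cup\bW)$, contradicting S(2). So $T$ is a hitting set, and the
original pair has size at least $N|T|$.

The minimum size therefore lies in $[N\tau,N(\tau+1))$ and determines $\tau$.
A pair within a factor $\alpha$ of the minimum yields a hitting set of size
at most $\alpha(\tau+1)\le2\alpha\tau$. As $n$ is polynomial in the size of
the instance, the claim follows.
\end{proof}

\begin{theorem}\label{thm:fixedZ}
For arbitrary $\bI$, deciding whether a feasible valid pair exists is
NP-complete, even if $|\bX|=|\bY|=1$ and $\bI=\bR$.
\end{theorem}
\begin{proof}
Membership in NP follows from Theorem~\ref{thm:char}. We reduce from 3-SAT.
For each variable $v$, create the path
$X\to B_v\to Z_v\gets B_{\neg v}\gets Y$. For each clause
$c=\ell_1\lor\ell_2\lor\ell_3$, create the path
\[ \pi_c:\quad X\gets Z_c\to C_{c,1}\gets U_c\to C_{c,2}\gets U'_c
   \to C_{c,3}\gets Y \]
and the edges $C_{c,j}\to D_{c,j}\to B_{\neg\ell_j}$. Let $\bZ=\bI=\bR$
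consist of all $Z_v$, $Z_c$, and $C_{c,j}$. Let $\bQ$ consist of all $B_\ell$
and $D_{c,j}$, and let $\bJ=\emptyset$.

Suppose that $(\bZ,\bW)$ is feasible and valid. The path of a variable $v$ is
not a witness of type (B), so $B_v$ or $B_{\neg v}$ lies in $\bW$. Choose an
assignment such that $B_\ell\in\bW$ for every true literal $\ell$. If a
clause $c$ were false, all colliders of $\pi_c$ would be ancestors of $\bW$.
Inserting at each of them a shortest directed detour to $\bW$ and back would
give a witness of type (C). So the assignment is satisfying.

Conversely, given a satisfying assignment, let $\bW$ consist of the $B_\ell$
for true $\ell$ and their parents $D_{c,j}$. There is no causal path from $X$
to $Y$, hence no witness of type (A). A witness of type (B) uses no edge out
of $\bZ\cup\bW$, and deleting these edges disconnects $X$ from $Y$. A witness
of type (C) stays in $\An(\{X,Y\}\cup\bW)$ and uses no edge out of $\bW$. In
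that subgraph all vertices of $\bW$ are leaves, and the other vertices of
$\bQ$ and all $Z_v$ are absent. So the witness has to traverse a whole path
$\pi_c$. But $C_{c,j}$ is absent whenever $\ell_j$ is true. Hence there is no
witness, and the pair is valid.
\end{proof}

Thus completing a given set $\bZ$ is hard, while choosing both sets is easy.
Van der Zander et al.\ (2015) found a similar gap for conditional
instruments.

\section{Conclusions}
Covariates let front-door adjustment identify strictly more effects, and we
have shown that they come at no asymptotic cost for testing a pair, finding
one, or finding a minimal one. The algorithms are complete for
formula~\eqref{eq:fd}, so no further weakening of a graphical criterion can
enlarge the class of effects that it identifies. Covariates do have a cost
when the size is to be minimized, as that problem becomes NP-hard.

We have assumed a single known DAG. It remains open whether the results carry
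over to Markov equivalence classes, and whether all minimal pairs can be
listed with polynomial delay.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Dinur, I.; and Steurer, D. 2014. Analytical approach to parallel repetition.
\emph{STOC}.

Freni, F.; Henckel, L.; and Weichwald, S. 2026. Necessary and sufficient
graphical conditions for front-door identification of interventional
distributions. arXiv:2612.17270.

Fulcher, I.; Shpitser, I.; Marealle, S.; and Tchetgen Tchetgen, E. 2020.
Robust inference on population indirect causal effects: the generalized front
door criterion. \emph{J. R. Stat. Soc. B} 82(1): 199--214.

H\"unermund, P.; and Bareinboim, E. 2019. Causal inference and data fusion in
econometrics. arXiv:1912.09104.

Jeong, H.; Tian, J.; and Bareinboim, E. 2022. Finding and listing front-door
adjustment sets. \emph{NeurIPS}.

Lauritzen, S.; Dawid, A.; Larsen, B.; and Leimer, H.-G. 1990. Independence
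properties of directed Markov fields. \emph{Networks} 20(5): 491--505.

Pearl, J. 1995. Causal diagrams for empirical research. \emph{Biometrika}
82(4): 669--688.

Richardson, T.; and Robins, J. 2013. Single world intervention graphs
(SWIGs). Working Paper 128, CSSS, University of Washington.

Shachter, R. 1998. Bayes-Ball: the rational pastime. \emph{UAI}.

Shpitser, I.; VanderWeele, T.; and Robins, J. 2010. On the validity of
covariate adjustment for estimating causal effects. \emph{UAI}.

Tian, J.; Paz, A.; and Pearl, J. 1998. Finding minimal d-separators.
Technical Report R-254, UCLA.

van der Zander, B.; Li\'skiewicz, M.; and Textor, J. 2019. Separators and
adjustment sets in causal graphs: complete criteria and an algorithmic
framework. \emph{Artificial Intelligence} 270: 1--40.

van der Zander, B.; Mohammadi, E.; and Li\'skiewicz, M. 2026. Minimal
front-door adjustment sets: fast algorithms for a generalized complete
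criterion. arXiv:2612.29405.

van der Zander, B.; Textor, J.; and Li\'skiewicz, M. 2015. Efficiently
finding conditional instruments for causal inference. \emph{IJCAI}.

Wien\"obst, M.; van der Zander, B.; and Li\'skiewicz, M. 2024. Linear-time
algorithms for front-door adjustment in causal graphs. \emph{AAAI}.
arXiv:2211.16468.

Wien\"obst, M.; Weichwald, S.; and Henckel, L. 2025. Linear-time primitives
for algorithm development in graphical causal inference. arXiv:2506.15758.

Wu, C.; and Robeva, E. 2026. Generalization of Pearl's front-door criterion.
arXiv:2604.15288.
\par\endgroup

\appendix
\section{Deferred Proofs of Section~\ref{sec:char}}\label{app:char}
We first turn a witness into a counterexample. Concentrating a model on one
path is the method of Shpitser, VanderWeele, and Robins (2010) and of Freni
et al.\ (2026). To deal with walks, we give every occurrence of a vertex its
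own bit.

\begin{lemma}\label{lem:nec}
If there is a witness against $(\bZ,\bW)$, then the pair is not valid.
\end{lemma}
\begin{proof}
Let $V_0,\dots,V_k$ be the witness. Take variables $T_0,\dots,T_k$ with
values $\pm1$ on a path oriented like the witness. Roots are uniform. A
variable whose only parent has value $a$ takes the value $t$ with probability
$\frac12+\frac{ta}8$. A collider $T_i$ with $T_{i-1}=a$ and $T_{i+1}=b$ takes
the value $t$ with probability $\frac12+\frac{t(a-b)}8$. Let each vertex $V$
of $G$ be the tuple of all $T_i$ with $V_i=V$, which is constant if $V$ is
not on the witness. This is a model of $G$.

Sum both sides of \eqref{eq:fd} over all $\by$ with $T_k=1$. The left side
becomes $g(\bx)=P(T_k=1\mid\Do(\bx))$. Call the right side $f(\bx)$. We show
that exactly one of $f$ and $g$ depends on the coordinate $t_0$ of $\bx$.

Fix the values of all colliders. The distribution of the other variables is
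proportional to a product of positive factors $\psi(a,b)$ over consecutive
ones, so they form a Markov chain. Each factor satisfies
$\psi(1,1)\psi(-1,-1)>\psi(1,-1)\psi(-1,1)$, because $(5/8)^2>(3/8)^2$ and
$(1/2)^2>(3/4)(1/4)$. So all transition matrices, and their products, have
positive determinant. For $i\le j$ with $T_i,T_j$ not colliders, this means
that
\begin{equation}\label{eq:mono}
 P(T_j=1\mid T_i=t,\ \text{colliders})\ \text{ is strictly increasing in }t.
\end{equation}
The same argument applies to each of the two pieces left by deleting a
collider.

\emph{Type (A).} By \eqref{eq:mono}, $g$ depends on $t_0$. If the path misses
$\bZ$, then $f(\bx)=P(T_k=1)$. Otherwise it meets $\bW$. Let $V_j$ be its
last vertex in $\bZ\cup\bW$. Then
$f(\bx)=\sum_{\bw,t_j}P(\bw)P(t_j\mid\bx,\bw)P(T_k=1\mid t_j)$. This does not
depend on $\bx$, as some $V_i$ with $i\le j$ lies in $\bW$.

For the other two types the witness is not causal, so $g$ does not depend on
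$t_0$.

\emph{Type (C).} Here $(\bx,\bw)$ consists of $t_0$ and the values of all
colliders. Let $V_j$ be the last occurrence of a vertex of $\bZ$. Then
$P(T_k=1\mid\bx',\bz,\bw)$ depends on $\bz$ only through $t_j$, and it is
strictly increasing in $t_j$ by \eqref{eq:mono}. So is its average with
weights $P(\bx'\mid\bw)$. Also by \eqref{eq:mono}, $P(T_j=1\mid\bx,\bw)$ is
strictly increasing in $t_0$. Hence $f$ is strictly increasing in $t_0$.

\emph{Type (B).} Here $(\bx,\bz,\bw)$ consists of $t_0$ and the values of all
colliders. Let $V_j$ be the first occurrence of a vertex of $\bZ$, and write
$\bz=(t_j,\bz')$. The pieces $T_0,\dots,T_{j-1}$ and $T_{j+1},\dots,T_k$ are
independent, and $\bz'$ belongs to the second. So neither
$P(\bz'\mid\bx,\bw)$ nor $\beta=\mathbb E[T_{j+1}\mid\bx,\bz',\bw]$ depends
on $t_0$. By \eqref{eq:mono},
$\alpha(\bx,\bw)=\mathbb E[T_{j-1}\mid\bx,\bw]$ is strictly increasing in
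$t_0$. Hence so is
\[ P(T_j=1\mid\bx,\bz',\bw)=\tfrac12+\tfrac18\bigl(\alpha(\bx,\bw)-\beta\bigr). \]
Given $\bx',\bz',\bw$, observing $T_j=t_j$ reweights the value $b$ of
$T_{j+1}$ by $\frac12+\frac{t_j}8(\alpha(\bx',\bw)-b)$. Thus
$P(T_{j+1}=1\mid\bx',\bz,\bw)$ is strictly decreasing in $t_j$. By
\eqref{eq:mono} for the second piece, so is $P(T_k=1\mid\bx',\bz,\bw)$, and
so is its average over $\bx'$. Hence $f$ is strictly decreasing in $t_0$.
\end{proof}

For the converse, we need to open walks that are blocked only at colliders.

\begin{lemma}\label{lem:repair}
Let $\bT$ and $\bZ\subseteq\An(\bT\cup\bY)$ be disjoint from $\bY$. Suppose
that a walk from $\bX$ to $\bY$ meets $\bZ$, has all its colliders in
$\bT\cup\bZ$, and has no non-collider in $\bT$. Then some walk from $\bX$ to
$\bY$ with the same first edge meets $\bZ$ and is open given $\bT$.
\end{lemma}
\begin{proof}
If some collider is not in $\An(\bT)$, take the first one. It lies in $\bZ$
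and has a directed path to $\bY$, which avoids $\bT$. Replace the remainder
of the walk by this path. Now all colliders are in $\An(\bT)$. Replace each
collider $C\notin\bT$ by a detour $C\to\cdots\to T\gets\cdots\gets C$ along a
shortest directed path from $C$ to $\bT$.
\end{proof}

\begin{lemma}\label{lem:core}
Suppose that there is no witness against $(\bZ,\bW)$ and that
$\bZ\subseteq\An(\bX\cup\bY\cup\bW)$. Let
$\bZ'=\{Z\in\bZ:(Z\indep\bX\mid\bW)_H\}$. Then $\bZ\cap\bM\subseteq\bZ'$, the
pair $(\bZ',\bW)$ is separating, and
\begin{equation}\label{eq:drop}
 (\bY\indep\bZ\setminus\bZ'\mid\bX\cup\bW\cup\bZ')_G.
\end{equation}
\end{lemma}
\begin{proof}
Let $\bB=\An(\bX\cup\bW)$. The first edge of a proper causal path is not in
$H$. As there is no witness of type (C), we obtain:
\begin{quote}
$(*)$ No walk in $G$ from $\bX$ to $\bY$ starts with an edge of $H$, meets
$\bZ$, and is open given $\bX\cup\bW$.
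\end{quote}

\emph{Condition S(1).} Every proper causal path meets $\bZ$ and misses $\bW$.
Suppose that $V\in\bM\cap\bB$. Into a proper causal path through $V$, insert
a detour from $V$ to $\bX\cup\bW$ and back along a shortest directed path.
The detour is nonempty, so we obtain a witness of type (C). Hence
$\bM\cap\bB=\emptyset$, which is S(1).

\emph{Condition S(2).} Call a vertex \emph{critical} if it is a child of $S$
or lies in $\bZ\setminus\bB$. A critical vertex has a directed path to $\bY$
that meets $\bZ$, possibly in its first vertex. For a child of $S$, take the
rest of a proper causal path. For $\bZ\setminus\bB$, use the assumption on
$\bZ$. Critical vertices are outside $\bB$, so this path avoids
$\bX\cup\bW$.

Suppose that a walk in $H$, open given $\bW$, leads from $\bX$ to a critical
vertex, and take a shortest one. It has no inner vertex in $\bX$, and it
avoids $S$, whose neighbors are critical. Appending the directed path
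contradicts $(*)$. So no such walk reaches a critical vertex, and hence none
reaches $S$. This proves S(2) for $(\bZ',\bW)$. It also gives
$\bZ\cap\bM\subseteq\bZ\setminus\bB\subseteq\bZ'$.

\emph{Statement \eqref{eq:drop}.} Suppose that a walk from some
$Z\in\bZ\setminus\bZ'$ to $\bY$ is open given $\bX\cup\bW\cup\bZ'$. Prepend a
shortest walk in $H$ from $\bX$ to $Z$ that is open given $\bW$. The
prepended walk avoids $S$ and has no inner vertex in $\bX$. So
Lemma~\ref{lem:repair} applies to the combined walk with $\bT=\bX\cup\bW$,
and its conclusion contradicts $(*)$.

\emph{Condition S(3).} From S(2) we get $(S\indep\bX\mid\bZ'\cup\bW)_H$, as
both statements refer to the same moral graph. Suppose that a walk in $H$
from $S$ to $\bY$ is open given $\bZ'\cup\bW$, and take a shortest one. It
avoids $\bX$ and does not return to $S$. Replace its first edge $S\to V$ by
an edge $X\to V$ of $G$ with $X\in\bX$. The new walk is open given
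$\bX\cup\bW\cup\bZ'$. By \eqref{eq:drop} it avoids $\bZ\setminus\bZ'$, so it
is open given $\bX\cup\bW\cup\bZ$. It is not of type (B), so it avoids $\bZ$.
It is not of type (A), so it has a collider. Its first collider lies in $\bW$
and is a descendant of $V\in\bM$, contradicting S(1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
We use the two removal rules of Freni et al.\ (2026), now conditional on
$\bW$. Split $\bZ$ into disjoint sets $\bZ^-$ and $\bZ^+$. The right side of
\eqref{eq:fd} is the same for $\bZ$ and for $\bZ^-$ if
\begin{equation}\label{eq:rules}
 (\bZ^+\indep\bY\mid\bX\cup\bW\cup\bZ^-)_G\qquad\text{or}\qquad
 (\bZ^+\indep\bX\mid\bW\cup\bZ^-)_G.
\end{equation}
In the first case, $\bz^+$ drops out of $P(\by\mid\bx',\bz,\bw)$ and can be
summed out. In the second, we have
$P(\bz\mid\bx,\bw)=P(\bz^-\mid\bx,\bw)P(\bz^+\mid\bx',\bz^-,\bw)$, and
summing over $\bz^+$ turns $P(\by\mid\bx',\bz,\bw)$ into
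$P(\by\mid\bx',\bz^-,\bw)$.

In view of Lemma~\ref{lem:nec}, assume that there is no witness. We show by
induction on $|\bZ|$ that the pair is valid and that $\bZ'$ exists. If
$\bZ\subseteq\An(\bX\cup\bY\cup\bW)$, this follows from Lemmas~\ref{lem:core}
and~\ref{lem:sound} and the first rule.

Otherwise, let $Z$ be the last vertex of $\bZ\setminus\An(\bX\cup\bY\cup\bW)$
in a topological order, and put $\bZ^+=\{Z\}$. Then
$Z\notin\An(\bX\cup\bY\cup\bW\cup\bZ^-)$, and in particular $Z\notin\bM$. A
witness against $(\bZ^-,\bW)$ would lie in this ancestral set. It would thus
avoid $Z$ and be a witness against $(\bZ,\bW)$. So the induction hypothesis
applies to $(\bZ^-,\bW)$, and it remains to establish \eqref{eq:rules}.

Suppose that both statements fail. Take a shortest open walk for each, one
from $\bX$ to $Z$ and one from $Z$ to $\bY$. Neither has $Z$ as an inner
vertex, and the former has no inner vertex in $\bX$. Both have an edge
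pointing into $Z$, since $Z$ is not an ancestor of a collider or of the other
endpoint. Their concatenation is a witness of type (B), a contradiction.

Finally, we turn to the test. A witness of type (A) exists exactly if
$\bW\cap\bM\neq\emptyset$ or a directed path from $\bX$ to $\bY$ avoids
$\bZ$. For types (B) and (C), we run Bayes-Ball (Shachter 1998) with
additional states, as in Wien\"obst, Weichwald, and Henckel (2025). A state
records the current vertex, the direction of the last edge, whether $\bZ$ has
been met, and whether a backward edge has been used. There are $O(n)$ states
and $O(m)$ transitions.
\end{proof}

\section{Deferred Proof of Section~\ref{sec:find}}\label{app:fixed}
\begin{proof}[Proof of Proposition~\ref{prop:fixedW}]
Let $(\bZ^*,\bW)$ be feasible and valid, and put
$\bA=\An(\bX\cup\bY\cup\bW\cup\bI)$. As there is no witness of type (C),
$\bZ^*$ avoids $\bF$. Hence $\bI\subseteq\bZ^*\cap\bA\subseteq\bZ_0$, and
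$(\bZ_0,\bW)$ is feasible. Proper causal paths lie in $\bA$, so there is no
witness of type (A) against this pair. There is none of type (C), because
$\bZ_0$ avoids $\bF$.

Suppose that there is one of type (B). It lies in $\bA$, so none of its
non-colliders is in $\bT=\bX\cup\bW\cup\bZ^*$. Since
$\bZ_0\subseteq\bA\subseteq\An(\bT\cup\bY)$, Lemma~\ref{lem:repair} gives a
walk from $\bX$ to $\bY$ that meets $\bZ_0$ and is open given $\bT$. This
walk is not a witness against $(\bZ^*,\bW)$. By (B) it avoids $\bZ^*$, and by
(A) it is then not causal. So it is a non-causal walk open given
$\bX\cup\bW$, contradicting $\bZ_0\cap\bF=\emptyset$. By
Theorem~\ref{thm:char}, $(\bZ_0,\bW)$ is valid.

To compute $\bF$, take the state graph from the previous proof for walks open
given $\bX\cup\bW$, without the flag for $\bZ$. Search forward from $\bX$ and
backward from the states at $\bY$ in which a backward edge has been used. A
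vertex is in $\bF$ exactly if one of its states is reached by both searches.
This and the final test take time $O(n+m)$.
\end{proof}

\end{document}
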